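# Sharp sample size thresholds for uniqueness of maximum likelihood estimates in a discrete ancestral graph model

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the discrete model of the ancestral graph $X_1\to X_2\leftrightarrow X_3\leftarrow X_4$, Drton and Garcia proved that the maximum likelihood estimate is unique if the positive counts satisfy a rank condition. We determine how far this result can be improved for random data. Let $X_2,X_3$ have $m\to\infty$ states, and let $X_1,X_4$ have $a$ states, with $a$ at most polynomial in $m$. Draw $n$ observations from a distribution in the model whose cell probabilities are within a constant factor of uniform. With high probability, the estimate is unique for $n\ll\sqrt a$, is not unique for $\sqrt a\ll n\le c\,a^2m\log m$, and is unique again for $n\ge C\,a^2m\log m$, where $c$ and $C$ are constants. The rank condition requires $n$ of order at least $a^2m^2$. If $(X_1,X_2)$ and $(X_3,X_4)$ are uniformly distributed, the last transition is sharp and we compute its constant. We also find the sharp threshold at which the estimate stops using empty cells.

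Running title: Uniqueness thresholds in an ancestral graph model

Key words: ancestral graph, empirical likelihood, sharp threshold, sparse contingency table, zero counts

## 1 Introduction

Ancestral graphs (Richardson & Spirtes, 2002) describe the independences that remain when some variables of a Bayesian network are hidden. Their discrete models can be parameterized (Drton & Richardson, 2008; Evans & Richardson, 2014), but in general they are not log-linear, and zero counts affect them differently. In a log-linear model, zero counts may push the maximum likelihood estimate (MLE) to the boundary (Fienberg & Rinaldo, 2012). In an ancestral graph model, they may also destroy its uniqueness.

Drton & Garcia (manuscript), cited below as DG, examined this for the graph $X_1\to X_2\leftrightarrow X_3\leftarrow X_4$, whose model is defined by

$$X_1\perp\!\!\!\perp(X_3,X_4),\qquad (X_1,X_2)\perp\!\!\!\perp X_4.\tag{1}$$

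They showed that the MLE is unique if all counts are positive (DG, Thm. 4), and that the log-likelihood is strictly concave exactly when the positive counts select a submatrix of full rank (DG, Thm. 5). Both results extend to non-binary variables (DG, §3.5). The rank condition needs at least as many observations as there are conditional parameters. Yet of their two data sets with only two positive counts, one has infinitely many MLEs and the other has just one (DG, Examples 6 and 7). This leaves open how many observations uniqueness really takes.

The closest later work we know is by Grendár & Špitalský (2017). For a convex multinomial model and fixed data, they describe the set of MLEs by duality, and stress that an MLE may be positive on empty cells. Bergsma *et al.* (2012) found that empirical likelihood, which forbids this, often breaks down for marginal models in large sparse tables. Sample size thresholds for *existence* of the MLE are known for some discrete exponential families (Bogdan *et al.*, 2022), and thresholds for boundedness of the likelihood are known for Gaussian path diagrams (Drton *et al.*, 2019). We are not aware of an earlier threshold for uniqueness in a discrete ancestral graph model.

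We give matching upper and lower bounds for the model (1), for large state spaces and sampling distributions with bounded density. Section 2 states the results and treats small samples. Section 3 derives an approximate equation for every Lagrange multiplier of the likelihood problem, and Section 4 deduces the thresholds. Besides convex duality, we borrow the leave-one-out method, as used for ranking models by Chen *et al.* (2019), and a standard way of extracting an expander from a graph (see Krivelevich, 2019).

## 2 Zero counts and sample size

### 2.1 The model

Let $X_1,X_4$ take values in $[a]=\{1,\dots,a\}$ and $X_2,X_3$ in $[m]$. Let $\mathbb G$ be the set of distributions $p=(p_{ijk\ell})$ satisfying (1). Given counts $N_e$ for the cells $e=(i,j,k,\ell)$, an MLE is a maximizer of $\sum_eN_e\log p_e$ over $\mathbb G$. A cell is *empty* if $N_e=0$.

Throughout, $A,B\ge1$ are constants, $m\to\infty$, and $2\le a\le m^A$. The counts come from $n$ independent draws from some $p^*\in\mathbb G$ with

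$$B^{-1}\le a^2m^2p^*_e\le B\quad\text{for all }e.\tag{2}$$

The quantities $a$, $n$ and $p^*$ may depend on $m$. We write *whp* for "with probability tending to one". We say that $p^*$ has *uniform margins* if $(X_1,X_2)$ and $(X_3,X_4)$ are both uniformly distributed. Subject to (2), this leaves the dependence between $X_2$ and $X_3$ arbitrary.

Fixing $(i,\ell)$ gives an $m\times m$ table, called a *slice*. Its rows and columns are called *lines*, and $vw$ is the cell in which the lines $v$ and $w$ cross. A *bundle* consists of the $a$ rows with given $(i,j)$, or of the $a$ columns with given $(k,\ell)$. For an array $x$ and a set of cells $S$, put $x(S)=\sum_{e\in S}x_e$ and $\|x\|_S=\sum_{e\in S}|x_e|$. Let

$$\mu=np^*,\qquad\lambda=\frac n{a^2m}.$$

Then $\lambda/B\le\mu(v)\le B\lambda$ for every line $v$, and $\mu(v)=\lambda$ if the margins are uniform.

### 2.2 The thresholds

**Theorem 1.** *Under (2), there is a constant $C_0=C_0(A,B)$ such that the following hold whp.*

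1. *If $n=o(\sqrt a)$, the MLE is unique.*
2. *If $n/\sqrt a\to\infty$ and $n\le(2B)^{-1}a^2m\log m$, the MLE is not unique.*
3. *If $n\ge C_0\,a^2m\log m$, the MLE is unique and vanishes on all empty cells.*

The rank condition of DG forces $n\ge a^2(m-1)^2$. It can therefore be improved by a factor of order $m/\log m$, and no further outside the range $n=O(\sqrt a)$. For uniform margins we can be exact. Define

$$I_a=a\left\{1-2^{1/(2a)}\Big(\frac{2a-2}{2a-1}\Big)^{1-1/(2a)}\right\},\qquad n_r=\frac{a^2m}{I_a}\Big(\log m+\frac{\log a}r\Big),\quad r=1,2.$$

**Theorem 2.** *Let $p^*$ satisfy (2) and have uniform margins. Fix $\varepsilon>0$ and assume $n/\sqrt a\to\infty$. Then the following hold whp.*

1. *The MLE is unique if $n\ge(1+\varepsilon)n_2$, and it is not unique if $n\le(1-\varepsilon)n_2$.*
2. *The MLE vanishes on all empty cells if $n\ge(1+\varepsilon)n_1$. Every MLE is positive on some empty cell if $n\le(1-\varepsilon)n_1$.*

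**Example 3.** If $X_1$ and $X_4$ are binary, the model has about $4m^2$ parameters, and

$$n_1\sim n_2\sim\frac{2}{1-2\cdot3^{-3/4}}\;m\log m\approx16.3\,m\log m.$$

If all four variables have $m$ states, the model has about $m^4$ parameters, and

$$n_2\sim\frac{3\,m^3\log m}{1-\log2},\qquad n_1\sim\frac{4\,m^3\log m}{1-\log2}.$$

Between these two sample sizes, the MLE is unique although it uses empty cells. □

Informally, probability leaks onto empty cells once a row and a column of the same slice each have less than half of the average count in their bundles. Uniqueness is lost once two rows and two columns do so.

### 2.3 Small samples

**Lemma 4.** *Suppose that an MLE is positive on a set of empty cells that lies in one slice but not in one line. Then the MLE is not unique.*

*Proof.* The set contains cells $vw$ and $v'w'$ with $v\ne v'$ and $w\ne w'$. Move a small equal amount of probability from these cells to $vw'$ and $v'w$. All line sums are preserved, hence so is (1), and the likelihood does not decrease. □

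**Proposition 5.** *If $n=o(\sqrt a)$, the MLE is unique whp. If $n/\sqrt a\to\infty$ and $\max_v\mu(v)\le\frac12\log m$, then whp the MLE is not unique and every MLE is positive on some empty cell.*

*Proof.* The first claim follows the pattern of DG, Example 7. Whp no value of $X_1$ or $X_4$ is repeated. The margins of $X_1$ and $X_4$ are estimated by their empirical distributions. The conditional likelihood attains its upper bound $1$ exactly when $X_2$ and $X_3$ are the observed functions of $X_1$ and $X_4$. This determines the MLE.

For the second claim, we find a slice with two empty rows whose bundles are not empty, and two such columns. By (1), every MLE is positive on these four lines, so Lemma 4 applies. Passing to subsequences, we distinguish two cases.

Suppose $n=O(a)$, so that $a\to\infty$. The sequences of $X_1$-values and $X_4$-values are independent. Whp each has a repeated value, and no value occurs more than $\log a$ times. Let $i$ and $\ell$ be the smallest repeated values. The sets of observations with $X_1=i$ and with $X_4=\ell$ are independent and exchangeable, so they intersect with probability at most $(\log a)^2/n+o(1)\to0$. Thus the slice $(i,\ell)$ is empty whp. Two observations with $X_1=i$ agree in $X_2$ with probability $O(1/m)$, and likewise for $X_4=\ell$ and $X_3$. This gives the four lines.

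Suppose $n/a\to\infty$, and let $\sigma$ be the slice $(1,1)$. Given all values of $(X_1,X_4)$, the $X_2$-values of the observations with $X_1=1$ are independent, with probabilities $t_j$ of order $1/m$. Let $S$ be the set of $X_2$-values seen with $X_1=1$ and $X_4\neq1$. Whp $|S|$ is at least a constant times $\min(n/a,m)$.

Given $S$ and $N(\sigma)$, the number of empty rows of $\sigma$ indexed by $S$ has mean $\sum_{j\in S}(1-t_j)^{N(\sigma)}$. By negative correlation, its variance is at most its mean. If $\lambda$ is bounded, then $N(\sigma)/m$ is bounded in probability, and the mean tends to infinity in probability. If $\lambda\to\infty$, the mean is at least $m^{1/2-o(1)}$ whp. Hence there are two such rows whp, and columns are treated in the same way. □

This proves parts 1 and 2 of Theorem 1, and Theorem 2 for $\lambda\le\frac12\log m$.

## 3 Lagrange multipliers in sparse tables

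### 3.1 Optimality conditions

Let $\mathcal L$ be the space of arrays $x$ for which $\tau_v=x(v)/\mu(v)$ is constant on every bundle $F$. We also write $\tau_F$ for this constant. Let $\mathcal K$ be the cone of nonnegative arrays in $\mathcal L$.

Since $p^*$ satisfies (1), for $x\in\mathcal K$ the ratio $x(\sigma)/\mu(\sigma)$ of a slice $\sigma=(i,\ell)$ depends neither on $\ell$ nor on $i$. So the arrays in $\mathcal K$ with total $n$ are exactly the arrays $\mu(\sigma)q(j,k\mid i,\ell)$, where $q$ is a conditional distribution allowed by (1). Suppose that all states of $X_1$ and $X_4$ are observed, with empirical distributions $\hat s_1$ and $\hat s_4$. Then the MLEs are the arrays $\hat s_1(i)\hat s_4(\ell)x_e/\mu(\sigma)$, where $x$ maximizes

$$\sum_eN_e\log x_e-\sum_ex_e\quad\text{over }\mathcal K.$$

A maximizer $x$ has the same total as $N$. The Karush–Kuhn–Tucker conditions provide an array $y$ with

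$$y\ge0,\qquad y-1\in\mathcal L^\perp,\qquad x_ey_e=N_e\ \text{ for all }e;\tag{3}$$

compare Grendár & Špitalský (2017). Any other maximizer $\tilde x$ agrees with $x$ on the non-empty cells, by strict concavity of the logarithm. It also satisfies $\sum\tilde x_ey_e=\sum\tilde x_e=\sum N_e$. Hence $\tilde x$ satisfies (3) with the same $y$. In particular, *if $y>0$, the maximizer is unique and vanishes on empty cells.*

For $v\in F$ put $\pi_v=\mu(v)/\mu(F)$, and write $\bar g_F=\sum_{v\in F}\pi_vg_v$ for a function $g$ of the lines. The condition $y-1\in\mathcal L^\perp$ says that

$$y_{vw}=u_v+u_w-1$$

for some $u$ with $\bar u_F=1$ for all $F$. In each slice we now add a constant to $u$ on the rows and subtract it on the columns, so that the $\lceil m/2\rceil$-th smallest row value is $1$. This does not change $y$. Afterwards $\bar u_F$ depends only on $i$ for a bundle of rows, and only on $\ell$ for a bundle of columns. For each array $N$ we fix one such triple $(x,y,u)$.

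**Lemma 6.** *If $(x,y)$ and $(x',y')$ belong to the arrays $N$ and $N'$, then*

$$\sum_{e:\,N_e=N'_e>0}N_e\frac{(y_e-y'_e)^2}{y_ey'_e}\le\sum_e|N_e-N'_e|.$$

*Proof.* As $x-x'\in\mathcal L$ and $y-y'\in\mathcal L^\perp$,

$$\sum_e\Big(x_ey'_e+x'_ey_e-2\sqrt{N_eN'_e}\Big)=\sum_e\Big(\sqrt{N_e}-\sqrt{N'_e}\Big)^2\le\sum_e|N_e-N_e'|.$$

Each term on the left is nonnegative. If $N_e=N'_e>0$, it equals the corresponding term in the claim. □

### 3.2 Average behaviour in a slice

Put $R_v=N(v)/\mu(v)$. Choose $C_0$ so large that $n_1\le C_0a^2m\log m$, and that $\lambda\ge C_0\log m$ implies $\max_v|R_v-1|\le0.1$ whp. This is possible by Chernoff's bound. From now on we are in one of two cases:

* **(I)** the margins are uniform and $\frac12\log m\le\lambda\le C_0\log m$;
* **(II)** $\lambda\ge C_0\log m$.

All error terms are uniform over lines, bundles and slices. In case (I), $n$ is polynomial in $m$. An event that fails with probability $m^{-\omega(1)}$ for independent Poisson counts with means $\mu_e$ then does so for the actual counts too, since a Poisson variable with mean $n$ equals $n$ with probability of order $n^{-1/2}$. We call this *Poissonization*.

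Let $\delta=(\log m)^{-1/4}$. Binomial tail bounds and a union bound give a constant $D\geq 1$ such that whp

$$N(v)\le D\lambda,\qquad R_v\le D,\qquad N_e\le\delta^3\lambda\tag{4}$$

for all lines and cells, and

$$|N(S\times T)-\mu(S\times T)|\le\delta m\lambda\tag{5}$$

for all sets $S$ of rows and $T$ of columns of a common slice. Indeed, (5) fails with probability at most $2a^24^m\exp\{-\delta^2m\lambda/(3B)\}$. By (5), all states of $X_1$ and $X_4$ are observed.

**Lemma 7.** *There is a sequence $\beta\to0$, $\beta\ge\delta$, with the following property. If an array $N$ satisfies (5) with $2\delta$ in place of $\delta$, then in every slice $\sigma$ we have $\|x-N\|_\sigma\le\beta m\lambda$, and all but $\beta m$ lines satisfy $|u_v-1|\le\beta$.*

*Proof.* The hypothesis gives $\sum_{v\subset\sigma}|N(v)-\mu(v)|=o(m\lambda)$. After multiplying $\mu$ by $1+o(1)$, we may assume that $N$ and $\mu$ have the same total, so that $x(\sigma)=\mu(\sigma)$. We use two facts.

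First, prescribe nonnegative line sums $b_v$ for a slice, with equal totals over rows and columns. Some nonnegative table $x^*$ with these sums satisfies $\|x^*-N\|_\sigma\le3\sum_v|b_v-N(v)|$. To obtain it, scale down the rows and then the columns of $N$ that exceed their targets, and add a rank one table to fill the deficits.

Second, let $W$ be a union of slices, and let $x^*\in\mathcal K$ agree with $x$ outside $W$. Then

$$\|x^*-N\|_W=o(\mu(W))\quad\Longrightarrow\quad\|x-N\|_W=o(\mu(W)).\tag{6}$$

To see this, write $M=\min(x^*,N)=\varrho N$ cellwise, with $\varrho=0$ on empty cells. By (3), $\sum_Wx^*y=N(W)+x^*(W)-x(W)$. Therefore

$$\sum_W\big\{\varrho x(1-y)^2+(1-\varrho)x\big\}=\sum_W(My+x-2M)\le\|x^*-N\|_W.$$

Now (6) follows from $|x-N|\le\varrho x|1-y|+(1-\varrho)x+(N-M)$ and the Cauchy–Schwarz inequality.

For $\sigma=(i,\ell)$, let $d_i$ be the sum of $|x(v)-\mu(v)|/\mu(\sigma)$ over the rows of $\sigma$. It does not depend on $\ell$. Define $d'_\ell$ in the same way from the columns. We apply the two facts three times.

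* Let $W$ be the whole table, and prescribe the line sums of $\mu$. This gives $\sum_\ell P(X_4=\ell)d'_\ell=o(1)$, and the analogous bound for the $d_i$.
* Let $W=\{X_1=i\}$, and prescribe the row sums of $\mu$ and the column sums of $x$. By the previous step, (6) applies and gives $d_i=o(1)$ for every $i$. Symmetrically, $d'_\ell=o(1)$ for every $\ell$.
* Let $W=\sigma$, and prescribe the line sums of $x$. This gives $\|x-N\|_\sigma=o(m\lambda)$.

On non-empty cells $|x_e-N_e|=N_e|1/y_e-1|$. So for some $\beta_0\to0$, all but $o(m\lambda)$ observations in $\sigma$ have $|y_e-1|\le\beta_0$. At least $m/2$ rows have $u_v\ge1$. Every observation in such a row and in a column with $u_w>1+\beta_0$ is one of the exceptions. By (2) and (5), there are only $o(m)$ such columns. Likewise, only $o(m)$ columns have $u_w<1-\beta_0$. Applying the same argument to the remaining columns shows that only $o(m)$ rows have $|u_v-1|>2\beta_0$. □

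### 3.3 Leaving out one line

The thresholds are decided by a few atypical lines, so Lemma 7 is not enough. We need to know that no line has many observations in the exceptional crossing lines.

**Lemma 8.** *There is a sequence $\eta\to0$, $\eta\ge\beta$, such that whp every line has at most $\eta\lambda$ observations in crossing lines $w$ with $|u_w-1|>\eta$.*

*Proof.* Fix a line $v_0$ of a slice $\sigma$, say a row. Delete its observations to get $N'$, with associated triple $(x',y',u')$. If $N$ satisfies (4) and (5), then $N'$ satisfies (4) and the hypothesis of Lemma 7. View the observations of $N'$ in $\sigma$ as the edges of a bipartite multigraph on the lines.

*An expander that depends only on $N'$.* Let $U_0$ be the set of lines $v\ne v_0$ with $|u'_v-1|\le\beta$. It omits at most $2\beta m$ lines. Suppose that $S\subseteq U_0$ consists of $s_1$ rows and $s_2$ columns, with $|S|\le3m/2$. The number of cells between $S$ and $U_0\setminus S$ is at least

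$$s_1(m-s_2)+s_2(m-s_1)-2\beta m|S|\ge(\tfrac14-2\beta)m|S|.$$

If also $|S|\ge\sqrt\delta\,m$, then by (5) at least $\lambda|S|/(5B)$ edges join $S$ to $U_0\setminus S$.

Let $S_0$ be a largest subset of $U_0$ of size at most $3m/2$ that violates this edge bound, or $S_0=\emptyset$ if there is none. Then $|S_0|<\sqrt\delta\,m$. Put $U=U_0\setminus S_0$. By maximality of $S_0$, every $S\subseteq U$ with $|S|\le|U|/2$ sends at least $\lambda|S|/(5B)$ edges to $U\setminus S$.

This yields Cheeger's inequality. If $g\ge0$ vanishes on at least half of $U$, then, summing over edges $vw$ within $U$,

$$\frac\lambda{5B}\sum_{v\in U}g_v^2\le\sum_{vw}|g_v^2-g_w^2|\le\Big(\sum_{vw}(g_v-g_w)^2\Big)^{1/2}\Big(2D\lambda\sum_{v\in U}g_v^2\Big)^{1/2}.$$

Let $f$ be a function on $U$ with median $f_0$. Applying this to the positive and negative parts of $f-f_0$ gives

$$\sum_{v\in U}(f_v-f_0)^2\le\frac{50B^2D}\lambda\sum_{vw}(f_v-f_w)^2.\tag{7}$$

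*Comparison of $u$ and $u'$.* Let $f$ be $u-u'$ on rows and $u'-u$ on columns, truncated to $[-1,1]$. On an edge $e=vw$ within $U$ we have $y'_e\le2$, so

$$(f_v-f_w)^2\le\min(|y_e-y'_e|,2)^2\le8\,\frac{(y_e-y'_e)^2}{y_ey'_e}.$$

By Lemma 6, the right side of (7) is $O(N(v_0)/\lambda)=O(1)$. Lemma 7, applied to $N$, gives $|f_0|\le2\beta$. Hence all but $O(\beta^{-2})$ lines of $U$ have $|f_v|\le3\beta$, and thus $|u_v-1|\le4\beta$. By (4), the remaining lines of $U$ contain $O(\beta^{-2}\delta^3\lambda)=o(\lambda)$ observations of $v_0$.

*Lines outside $U$.* There are at most $3\sqrt\beta\,m$ of them. Given $N'$, the number $N(v_0)$ is known, and the observations in $v_0$ choose their columns independently, each column having probability at most $B^2/m$. Put $\eta_0=(\log(1/\beta))^{-1/2}$. If $N(v_0)\le D\lambda$, the probability that at least $\eta_0\lambda$ of them fall outside $U$ is at most

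$$\big(3eB^2D\sqrt\beta/\eta_0\big)^{\eta_0\lambda}=m^{-\omega(1)}.$$

A union bound over $v_0$ completes the proof. □

### 3.4 An approximate likelihood equation

Put $\zeta=\sqrt\eta$, and call a cell *cheap* if $y_e\le\zeta$. By (3), every empty cell with $x_e>0$ is cheap. Define

$$E_v=\frac1{\mu(v)}\sum_{e\in v,\ e\text{ cheap}}x_e.$$

**Proposition 9.** *There are constants $H,\theta>0$ such that the following hold whp for all lines $v$ and bundles $F$.*

* *(a) $\bar u_F=1+o(1)$, $\ \bar R_F-o(1)\le\tau_F\le H$, and $u_v\ge\theta$.*
* *(b) $\tau_vu_v=R_v+E_vu_v+o(1)$.*
* *(c) If $u_v>1-\theta/2$, then $v$ contains no cheap cell.*
* *(d) In case (I), if $a\to\infty$, then $\tau_F=1+o(1)$.*

*Proof. Step 1: bundle averages.* Every slice has a row and a column with $u\le1+\eta$. Since $y\ge0$, all lines have $u_v\ge-\eta$. By (3),

$$\sum_{v\subset\sigma}x(v)(u_v-1)=N(\sigma)-x(\sigma)=o(m\lambda).$$

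By Lemma 7 and (4), the lines with $|u_v-1|>\eta$ have total $x$-mass $o(m\lambda)$. So the negative terms in this sum total $o(m\lambda)$, and hence $\sum_{v\subset\sigma}x(v)|u_v-1|=o(m\lambda)$.

The sum of $x(v)(u_v-1)$ over all rows with $X_1=i$ equals $(\bar u_F-1)\,\mu(\{X_1=i\})$, because the bundles of these rows share the value $\bar u_F$. Thus $\bar u_F=1+o(1)$, and similarly for columns.

*Step 2: the equation.* Each observation in a cell $e$ contributes $1/y_e$ to $x_e$. By Lemma 8, all but $\eta\lambda$ observations in $v$ have $|y_e-u_v|\le\eta$. Therefore

$$\tau_v(u_v+\eta)\ge R_v-o(1).\tag{8}$$

Averaging over $F$ gives $\tau_F\ge\bar R_F-o(1)$.

Suppose $u_v\ge2\zeta$. The observations with $|y_e-u_v|\le\eta$ are not in cheap cells, and they have $u_v/y_e=1+O(\zeta)$. The other observations outside cheap cells have $y_e\ge\max(\zeta,u_v-1-\eta)$, so $u_v/y_e=O(1/\zeta)$. There are at most $\zeta^2\lambda$ of them. This proves (b) for all lines with $u_v\ge2\zeta$.

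*Step 3: a counting fact.* Call $v\in F$ *poor* if $R_v\le\kappa$, and *deficient* if $R_v\le\bar R_F-\kappa$. For a small constant $\kappa>0$, whp every slice satisfies

$$\#\{\text{poor columns}\}\le m^{-1/5}\,\#\{\text{deficient rows}\},\tag{9}$$

and the same holds with rows and columns exchanged.

In case (II) there are no poor lines. In case (I) we Poissonize. For small $\kappa$, a line is poor with probability at most $e^{-0.9\lambda}\le m^{-0.45}$. It is deficient if $N(v)\le(1-2\kappa)\lambda$ and the rest of its bundle has at least $(a-1)\lambda$ observations. For small $\kappa$, this has probability at least $m^{-0.1}$. Different rows of a slice are independent, as are their bundles, and the same holds for columns. So, up to failure probability $m^{-\omega(1)}$, the two counts in (9) are at most $m^{0.6}$ and at least $m^{0.8}$.

*Step 4: bounds on $\tau$ and $u$.* Set $H=5D$ and $\theta=\kappa/(3H)$. The rows of a slice form one *side* of it, and the columns form the opposite side. Call a side *degenerate* if it has a line with $u\le\theta$. Call a line a *sink* if it is on a degenerate side and has $u\le2\theta$. Call a bundle *heavy* if $\tau_F>H$. Define

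$$Z=\sum_{w\text{ sink}}x(w),\qquad Q=\sum_{F\text{ heavy}}x(F).$$

In a heavy bundle, Step 2 shows that each line with $u_v\ge\frac12$ has $E_v\ge\tau_F/2$. Such a line contains a cheap cell, so $u_v\le1+\zeta+\eta$. Since $\bar u_F=1+o(1)$, there is a sequence $\xi\to0$ such that the lines with $u_v<1-\xi$ have total $\pi$-weight at most $\xi$ in each heavy bundle. The cheap cells of the other lines lie in crossing lines with $u\le\xi+\zeta$, which are sinks. Hence

$$Z\ge(1-\xi)Q/2,\tag{10}$$

while the sinks that lie in heavy bundles contribute at most $\xi Q$ to $Z$.

A line opposite a degenerate side has $u_v\ge1-\theta$, so its cheap cells lie in sinks. If it is deficient, Step 2 gives

$$E_v\ge\bar R_F-R_v/(1-\theta)-o(1)\ge\kappa/2.$$

Therefore

$$Z\ge\frac{\kappa\lambda}{2B}\,\#\{\text{deficient lines opposite degenerate sides}\}.\tag{11}$$

On the other hand, a sink outside the heavy bundles is poor by (8), and has $x(w)\le HB\lambda$. Together with (9), (10) and (11), this gives $Z\le\xi Q+O(m^{-1/5})Z=o(Z)$. Thus $Z=0$, and by (10) no bundle is heavy. A degenerate side would now contain a poor line, and (9) and (11) would give $Z>0$. So $u_v>\theta$ for all lines, which proves (a) and (b). Part (c) follows from $y_{vw}\ge u_v+\theta-1$.

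*Step 5: large bundles.* Let $a\to\infty$ in case (I). Chernoff's bound for each of the $2^a$ subsets of a bundle shows that whp $\sum_{v\in F}\pi_v|R_v-1|=o(1)$ for all $F$. Hence $\tau_F\ge1-o(1)$. Let $V=\{v\in F:u_v>1-\theta/2\}$. By (b) and (c),

$$\tau_F\sum_{v\in V}\pi_vu_v=\pi(V)+o(1).$$

By (a), the sum on the left is at least $\pi(V)+(1-\pi(V))\theta/2-o(1)$. This gives $\tau_F\le1+o(1)$. □

## 4 Proofs of the thresholds

Let $\mathrm{KL}(s,t)$ be the Kullback–Leibler divergence between the Bernoulli laws with means $s$ and $t$. For $0<\rho<1$ define

$$\psi_a(\rho)=a\big(1-e^{-\mathrm{KL}(\rho/a,\,1/a)}\big),\qquad\psi_\infty(\rho)=\rho\log\rho-\rho+1.$$

Then $I_a=\psi_a(\frac12)$ and $I_a\to\psi_\infty(\frac12)=(1-\log2)/2$. Bounding $\mathrm{KL}$ by the $\chi^2$ divergence gives $I_a\le\frac12$.

In case (I), we pass to a subsequence along which $\lambda/\log m\to c$ and $\log a/\log m\to\gamma$, and along which $a$ is constant or tends to infinity. We write $\psi$ for $\psi_a$ or $\psi_\infty$ accordingly. Then $n\ge(1+\varepsilon)n_r$ implies $c\psi(\frac12)>1+\gamma/r$, and $n\le(1-\varepsilon)n_r$ implies $c\psi(\frac12)<1+\gamma/r$. We work on the event of Proposition 9.

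### 4.1 Above the thresholds

**Lemma 10.** *Fix $\alpha>0$. If $\bar R_F\ge\frac14$ and $R_v\ge(\frac12+\alpha)\bar R_F$ for all $F$ and $v\in F$, then $y>0$ for large $m$.*

*Proof.* Put $u^*_v=R_v/\bar R_F$ and $S_F=\sum_{v\in F}\pi_vE_vu_v$. By Proposition 9, $u$ and $E$ are bounded. Averaging (b) gives $\tau_F=\bar R_F+S_F+o(1)$, and so

$$\bar R_F(u_v-u^*_v)=(E_v-S_F)u_v+o(1).\tag{12}$$

By the Cauchy–Schwarz inequality, $S_F^2\le\bar u_F\sum_{v\in F}\pi_vE_v^2u_v$. Multiplying (12) by $\pi_vE_v$ and summing over $F$, we obtain

$$\sum_{v\in F}\pi_vE_v(u_v-u_v^*)\ge-o(1)\sum_{v\in F}\pi_vE_v.$$

Let $Y$ be the total $x$-mass of the cheap cells. Summing over all bundles with weights $\mu(F)$ gives

$$-o(1)\,Y\le\sum_{vw\text{ cheap}}x_{vw}(u_v+u_w-u^*_v-u^*_w)\le(\zeta-2\alpha)Y.$$

Thus $Y=0$. Now (12) gives $u=u^*+o(1)$, whence $y\ge\alpha$. □

In case (II), the hypothesis of Lemma 10 holds whp. This proves part 3 of Theorem 1, and Theorem 2 in case (II). Now consider case (I) with $c\psi(\frac12)>1+\gamma/r$.

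*Constant $a$.* Given $N(F)$, the count $N(v)$ is binomial with success probability $1/a$. Chernoff's bound gives

$$P(R_v\le\rho\bar R_F)\le\mathbb E\,e^{-N(F)\,\mathrm{KL}(\rho/a,1/a)}\le e^{-\lambda\psi_a(\rho)}.$$

For $\rho$ slightly larger than $\frac12$, this is $o(1/m)$. Since $c>2$, also $P(\bar R_F<\frac14)\le e^{-a\lambda\psi_\infty(1/4)}=o(1/m)$. There are $O(m)$ lines, so Lemma 10 applies whp. The MLE is then unique and vanishes on empty cells.

*Growing $a$.* By (b) and (d), $u_v\ge R_v-o(1)$. So $y_{vw}=0$ implies $R_v+R_w\le1+o(1)$. The zero set of $y$ in a slice is a product set, since it can only involve rows and columns that minimize $u$.

If this product set involves $r$ rows and $r$ columns, their union contains at most $(1+o(1))r\lambda$ observations. The expected count of this union is $(1-o(1))2r\lambda$. The probability that this happens anywhere is therefore at most

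$$a^2m^{2r}\exp\{-2r\lambda(\psi_\infty(\tfrac12)-o(1))\}=m^{2\gamma+2r-2rc\psi(1/2)+o(1)}\to0.$$

For $r=1$ we conclude that $y>0$.

For $r=2$, the zero set of $y$ in each slice lies in one line. The difference of two maximizers belongs to $\mathcal L$ and is supported on this zero set. By (a) and (c), each bundle has a line on which $y>0$. So all line sums of the difference vanish. A table that is supported on one line and has zero line sums is zero. Hence the MLE is unique.

### 4.2 Below the thresholds

It remains to treat case (I) with $c\psi(\frac12)<1+\gamma/r$. We first show that, in suitably chosen lines, the mass counted by $E_v$ lies on empty cells.

**Lemma 11.** *In case (I), choose a bounded number of lines as a function of the line sums of $N$. Then whp all cheap cells in these lines are empty.*

*Proof.* If $a\to\infty$, call $v$ *regular* when $|R_v-1|\le\theta/5$. If $a$ is constant, call $v$ regular when this inequality holds throughout its bundle.

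A regular line has $\tau_v\le1+\theta/5+o(1)$. For growing $a$ this follows from (d). For constant $a$, apply (b) and (c) to the line of the bundle with the largest $u$. Now (b) gives $u_v\ge1-2\theta/5-o(1)$. By (c), regular lines contain no cheap cells.

A line is irregular with probability at most $m^{-2\kappa'}$, for some constant $0<\kappa'<\frac12$. By Poissonization, whp every slice has at most $m^{1-\kappa'}$ irregular lines.

Consider a chosen row in a slice $\sigma$. Condition on all values of $(X_1,X_2,X_4)$ and on all column sums. This fixes the chosen lines and the union $T$ of the irregular columns of $\sigma$. By (2), exchanging the $X_3$-values of two observations in $\sigma$ changes the probability of the sample by a factor of at most $B^4$. So each observation in $\sigma$ lies in $T$ with conditional probability at most $B^4N(T)/N(\sigma)$, which is $O(m^{-\kappa'})$ by (4) and (5). The row has $O(\log m)$ observations, so whp none lies in $T$. Columns are treated in the same way. □

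Since $y\ge0$, in any slice either all rows or all columns have $u\ge\frac12$. The two alternatives are symmetric, and in the slices selected below we assume the second.

*Suppose first that $c\psi(\frac12)<1$.* Choose $\rho<\frac12$ with $c\psi(\rho)<1$. We use the following events for Poisson counts, whose probabilities follow from Stirling's formula.

* For growing $a$, the event $N(v)=\lfloor\rho\lambda\rfloor$ has probability $m^{-c\psi(\rho)+o(1)}$.
* For constant $a$, put $t=e^{-\mathrm{KL}(\rho/a,1/a)}\ge\frac12$. The event that $N(F)=\lfloor ta\lambda\rfloor$ and $N(v)=\lfloor\rho N(F)/a\rfloor$ has probability $m^{-c\psi(\rho)+o(1)}$.

These events are independent over the rows of a slice, and also over its columns. By Poissonization, for any fixed $J$, the slice $(1,1)$ whp has $J$ such rows and $J$ such columns. By Proposition 9, they satisfy $\tau_v\ge\frac12-o(1)$ and $R_v\le\rho\tau_v+o(1)$.

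For each of the $J$ columns, (b) and $u_w\ge\frac12$ give

$$E_w\ge(1-2\rho)\tau_w-o(1)\ge(1-2\rho)/3.$$

By Lemma 11, this mass lies on empty cells. Take $J\ge2$ with $J(1-2\rho)/3>H$. The mass then lies neither in one column nor, as $\tau\le H$, in one row. By Lemma 4, the MLE is not unique.

*Suppose next that $1\le c\psi(\frac12)<1+\gamma/r$.* Then $\gamma>0$ and $a\to\infty$. Choose $\rho<\frac12$ with $1<c\psi(\rho)<1+\gamma/r$. Call a slice *critical* if $r$ rows and $r$ columns have count $\lfloor\rho\lambda\rfloor$ and all its other lines have larger counts.

Poissonize, and fix $r$ rows and $r$ columns of a slice. The following three events concern disjoint sets of cells, so they are independent.

* The $r^2$ intersections are empty. This has probability $1-o(1)$.
* Each of the $2r$ lines has $\lfloor\rho\lambda\rfloor$ observations outside the intersections. This has probability $m^{-2rc\psi(\rho)+o(1)}$.
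* Every other line has more than $\rho\lambda$ observations outside the $2r$ lines. This has probability $1-o(1)$, because $c\psi(\rho)>1$.

Different choices of the $2r$ lines give disjoint events. A slice is therefore critical with probability at least $m^{2r-2rc\psi(\rho)-o(1)}$. There are $m^{2\gamma+o(1)}$ independent slices, and $\gamma+r-rc\psi(\rho)>0$. By Poissonization, a critical slice exists whp.

Take the first critical slice and apply Lemma 11 to its $2r$ distinguished lines. By (b) and (d), each distinguished column puts mass at least $(1-2\rho-o(1))\lambda$ on empty cells. This is the required conclusion for $r=1$.

For $r=2$, suppose that all mass on empty cells of this slice lies in a single row $v^*$. Then $E_{v^*}\ge1-2\rho$ and $R_{v^*}\ge\rho-o(1)$. By Proposition 9,

$$u_{v^*}\ge\rho+(1-2\rho)\theta-o(1).$$

One of the two distinguished rows, say $v$, differs from $v^*$. It has $E_v=0$, so $u_v=\rho+o(1)<u_{v^*}$. But $v^*$ contains a cell with $y=0$, so it minimizes $u$ among the rows. This is a contradiction. The mass on empty cells thus occupies at least two rows and two columns, and Lemma 4 shows that the MLE is not unique.

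Finally, all maximizers agree on the non-empty cells and have the same total. So if one MLE is positive on an empty cell, then every MLE is positive on some empty cell. This completes the proof of Theorem 2. □

## 5 Conclusion

For large state spaces and sampling distributions satisfying (2), the MLE in the model (1) becomes unique long before the log-likelihood becomes strictly concave. What matters is the expected count in a line, which must be of order $\log m$. Uniqueness is not monotone in the sample size: when $a\to\infty$, it also holds for $n=o(\sqrt a)$, for the same reason as in DG, Example 7. For uniform margins, the threshold $n_1$ marks the point from which the MLE is supported on the sample, and so agrees with the maximum empirical likelihood estimate.

We have computed the sharp constant only for uniform margins, with equal numbers of states for $X_1,X_4$ and for $X_2,X_3$. The constant in other cases remains open, as does the behaviour inside the critical windows. It would also be interesting to know which feature of a general ancestral graph determines the order of its uniqueness threshold.

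## References

Bergsma, W., Croon, M. & van der Ark, L. A. (2012). The empty set and zero likelihood problems in maximum empirical likelihood estimation. *Electron. J. Stat.* **6**, 2356–2361.

Bogdan, K., Bosy, M. & Skalski, T. (2022). Maximum likelihood estimation for discrete exponential families and random graphs. *ALEA Lat. Am. J. Probab. Math. Stat.* **19**; arXiv:1911.13143.

Chen, Y., Fan, J., Ma, C. & Wang, K. (2019). Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Ann. Statist.* **47**, 2204–2235.

Drton, M., Fox, C., Käufl, A. & Pouliot, G. (2019). The maximum likelihood threshold of a path diagram. *Ann. Statist.* **47**, 1536–1553.

Drton, M. & Garcia, L. D. A comparison of a Gaussian and a binary ancestral graph model. Manuscript.

Drton, M. & Richardson, T. S. (2008). Binary models for marginal independence. *J. R. Stat. Soc. Ser. B* **70**, 287–309.

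Evans, R. J. & Richardson, T. S. (2014). Markovian acyclic directed mixed graphs for discrete data. *Ann. Statist.* **42**, 1452–1482.

Fienberg, S. E. & Rinaldo, A. (2012). Maximum likelihood estimation in log-linear models. *Ann. Statist.* **40**, 996–1023.

Grendár, M. & Špitalský, V. (2017). Multinomial and empirical likelihood under convex constraints: Directions of recession, Fenchel duality, the PP algorithm. *Electron. J. Stat.* **11**, 2547–2612.

Krivelevich, M. (2019). Expanders – how to find them, and what to find in them. In *Surveys in Combinatorics 2019*, pp. 115–142. Cambridge University Press, Cambridge, UK.

Richardson, T. S. & Spirtes, P. (2002). Ancestral graph Markov models. *Ann. Statist.* **30**, 962–1030.
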